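\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rmax}{\R_{\max}}
\newcommand{\Rmin}{\R_{\min}}
\newcommand{\Rbar}{\overline{\R}}
\newcommand{\dint}[1]{\llbracket #1\rrbracket}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}

\title{The makespan formula for switched max-plus\\ linear-dual inequalities: a proof by substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation flow shops with time-window constraints can be described by switched max-plus linear-dual inequalities (SLDIs).
For a fixed order of the jobs, Zorzenon, Zaiets, and Raisch obtained a feasibility test and a product formula for the makespan by computing blocks of the Kleene star of a large matrix.
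We give a shorter, self-contained proof of their theorem, in which that matrix never appears.
Chaining the constraints shows that the formula is a lower bound, and a substitution shows that its partial products give a trajectory attaining the bound.
\end{abstract}

\section{Introduction}

In food processing or electroplating, a product can be spoiled by staying in a machine too long, as well as by leaving it too early.
Such time windows let delays travel in both directions: a job may hold up the following ones, but it may also have to be postponed on their account.
Consequently, even when the order of the jobs is fixed, one cannot find the makespan by scheduling one job at a time as early as its predecessors allow.

This paper concerns the solution of this problem by Zorzenon, Zaiets, and Raisch~\cite{bakery}, who model the shop by switched max-plus linear-dual inequalities (SLDIs, introduced in~\cite{sldi}).
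For $K$ jobs with $n$ events each, their main theorem decides feasibility and gives the makespan through $O(K)$ operations on $n\times n$ matrices.
Its proof collects the constraints in a $Kn\times Kn$ matrix and repeatedly applies the formula for the Kleene star of a block matrix.
Block-star calculations also appear in the later papers~\cite{cycle,invariance}.
Here, in contrast, we write down an optimal trajectory and check it against the constraints.

A backward pass followed by a forward pass is a classical idea.
It underlies Gaussian elimination for tridiagonal systems, its semiring versions~\cite{carre,litvinov}, and directional path consistency in temporal networks~\cite{dechter}.
The closest precedent is due to Declerck~\cite{declerck}, who studied extremal trajectories of non-switched systems and showed, using a matrix recursion, that consistency over a finite horizon can be checked in time $O(Kn^3)$ (we follow the account of his results in~\cite[Section~1.1]{infinite}).
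Neither this idea nor the theorem is claimed as new.
Our contribution is the short verification, which requires no block-star formula and no correctness theorem for elimination.

Section~\ref{se:prelim} proves the three elementary facts that we use, and Section~\ref{se:scheduling} states the theorem and defines the trajectory.
Section~\ref{se:example} contains an example and a comparison with earlier arguments, and Section~\ref{se:conclusions} concludes.
The proof consists of Propositions~\ref{pr:lower} and~\ref{pr:upper} in the Appendix.

\medskip\noindent\textbf{Notation.}
Let $\Rmax=\R\cup\{-\infty\}$, $\Rmin=\R\cup\{+\infty\}$, and $\Rbar=\R\cup\{\pm\infty\}$.
We write $\dint{a,b}=\{a,\ldots,b\}$ and $A^\sharp=-A^\top$.

\section{Preliminaries}\label{se:prelim}

Everything in this section is textbook material~\cite{baccelli,butkovic}.

\subsection{Max-plus algebra}

For matrices over $\Rbar$, set $(A\oplus B)_{ij}=\max(A_{ij},B_{ij})$ and $(AB)_{ij}=\max_h(A_{ih}+B_{hj})$, where $-\infty+\infty=-\infty$.
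The product is associative, distributes over suprema, and preserves the entrywise order $\preceq$.
All entries of $\mathcal{E}$ are $-\infty$, and the identity $E$ has $0$ on the diagonal and $-\infty$ elsewhere.
The Kleene star of a square matrix is $A^*=E\oplus A\oplus A^2\oplus\cdots$; in particular, $\mathcal{E}^*=E$.
For every vector $x$,
\begin{gather}
x\preceq A^*x\quad\text{and}\quad A(A^*x)\preceq A^*x, \tag{S1}\label{S1}\\
Ax\preceq x\ \Longrightarrow\ A^*x=x. \tag{S2}\label{S2}
\end{gather}
Indeed, \eqref{S1} follows from $A^*=E\oplus AA^*$, and \eqref{S2} from $x\succeq Ax\succeq A^2x\succeq\cdots$.
Together, they give $A^*A^*x=A^*x$.

\subsection{Precedence graphs}

The precedence graph $\graph(A)$ has an arc of weight $A_{ij}$ from $j$ to $i$ whenever $A_{ij}\neq-\infty$.
We write $\graph(A)\in\Gamma$ if $A$ has entries in $\Rmax$ and no circuit has positive weight.
Then
\begin{equation}
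\graph(A)\in\Gamma\iff\text{no entry of $A^*$ is $+\infty$}. \tag{S3}\label{S3}
\end{equation}
To see this, note that $(A^*)_{ij}$ is the supremum of the weights of the paths from $j$ to $i$.
An infinite arc, or a positive circuit repeated at will, makes some supremum $+\infty$.
If there is neither, deleting circuits from a path does not lower its weight, so only finitely many paths matter.

\section{The makespan problem in the max-plus algebra}\label{se:scheduling}

We recall the setting of~\cite{bakery}, keeping its symbols.

\subsection{Switched max-plus linear-dual inequalities}

Fix a sequence of modes, or job types, $v_1,\ldots,v_K$.
Each mode has lower bounds $A^0_{v_k},A^1_{v_k}\in\Rmax^{n\times n}$ and upper bounds $B^0_{v_k},B^1_{v_k}\in\Rmin^{n\times n}$.
With $x_i(k)$ denoting the time of event $i$ of the $k$th job, the SLDIs read, in standard algebra,
\[
(A^0_{v_k})_{ij}\leq x_i(k)-x_j(k)\leq(B^0_{v_k})_{ij},\qquad
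(A^1_{v_k})_{ij}\leq x_i(k+1)-x_j(k)\leq(B^1_{v_k})_{ij}.
\]
Put $C_k=A^0_{v_k}\oplus B^{0\sharp}_{v_k}$, $I_k=A^1_{v_k}$, and $P_k=B^{1\sharp}_{v_k}$; these matrices have entries in $\Rmax$.
After terms are moved across the inequality signs, the constraints become
\begin{subequations}\label{eq:system}
\begin{align}
C_kx(k)&\preceq x(k), && k\in\dint{1,K},\label{eq:C}\\
I_kx(k)&\preceq x(k+1), && k\in\dint{1,K-1},\label{eq:I}\\
P_kx(k+1)&\preceq x(k), && k\in\dint{1,K-1}.\label{eq:P}
\end{align}
\end{subequations}
A \emph{consistent trajectory} is a solution of~\eqref{eq:system} with $x(1),\ldots,x(K)\in\R^n$.

\subsection{Permutation flow shops}

In a permutation flow shop, the events of a job occur in order and jobs do not overtake each other.
As in~\cite{bakery}, this is expressed by $(A^0_{v_k})_{i+1,i}\geq0$ and $(A^1_{v_k})_{ii}\geq0$, so that
\begin{equation}\label{eq:flow}
(C_k)_{i+1,i}\geq0\quad\text{and}\quad(I_k)_{ii}\geq0
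\end{equation}
for all admissible $i$ and $k$.
Problem \textbf{P1} is to minimize $x_n(K)-x_1(1)$ over all consistent trajectories; the minimum is the \emph{makespan}.

\subsection{Makespan computation}

Let $K\geq2$.\footnote{For $K=1$, the statement and the proof remain valid with $\MM=C_1^*$.}
Set $\CC_K=\mathcal{E}$ and, for $k=K-1,\ldots,1$,
\begin{equation}\label{eq:backward}
\PP_k=C_k^*P_kC_{k+1}^*,\qquad
\II_k=C_{k+1}^*I_kC_k^*,\qquad
\CC_k=\PP_k\CC_{k+1}^*\II_k.
\end{equation}
Unrolling the recursion gives $\CC_k=\PP_k(\PP_{k+1}(\cdots(\PP_{K-1}\II_{K-1})^*\cdots)^*\II_{k+1})^*\II_k$, the form used in~\cite{bakery}.

\begin{thm}[Zorzenon, Zaiets, and Raisch~\cite{bakery}]\label{th:main}
In a permutation flow shop, Problem~\textup{\textbf{P1}} has a solution exactly when
\begin{equation}\label{eq:conditions}
\graph(C_k)\in\Gamma\ \text{ for all }k\in\dint{1,K}
\quad\text{and}\quad
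\graph(\CC_k)\in\Gamma\ \text{ for all }k\in\dint{1,K-1}.
\end{equation}
In that case the makespan equals $\MM_{n1}$, where
\[
\MM=\II_{K-1}\CC_{K-1}^*\,\II_{K-2}\CC_{K-2}^*\cdots\II_1\CC_1^*.
\]
\end{thm}

The idea of our proof is to read $\MM$ from right to left as a rule for building a schedule.
Let $e=[0\ {-\infty}\ \cdots\ {-\infty}]^\top$, and define
\begin{equation}\label{eq:forward}
z(1)=\CC_1^*e,\qquad z(k+1)=\CC_{k+1}^*\II_kz(k),\qquad x(k)=C_k^*z(k).
\end{equation}
Constraints~\eqref{eq:C} and~\eqref{eq:I} are built into this definition.
The only danger is that job $k+1$ pushes job $k$ further forward through~\eqref{eq:P}.
But this push is at most $\PP_kz(k+1)=\CC_kz(k)$, and the factor $\CC_k^*$ in $z(k)$ has already accounted for it.

\begin{rem}
Once~\eqref{eq:conditions} has been checked and the matrices~\eqref{eq:backward} and the required stars have been computed, which takes $O(Kn^3)$ operations, \eqref{eq:forward} delivers a whole optimal trajectory in $O(Kn^2)$ more.
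\end{rem}

\section{Example and comparison}\label{se:example}

\subsection{A single oven}

Two jobs are loaded into an oven (event~1) and unloaded from it (event~2).
Baking takes between $2$ and $5$ time units.
The loadings must be at least $5$ units apart, and the unloadings at least $4$.
The oven holds one job, and may stay empty between jobs for at most $1$ unit.
Thus
\[
C_1=C_2=\begin{bmatrix}-\infty&-5\\2&-\infty\end{bmatrix},\qquad
I_1=\begin{bmatrix}5&0\\-\infty&4\end{bmatrix},\qquad
P_1=\begin{bmatrix}-\infty&-\infty\\-1&-\infty\end{bmatrix},
\]
and~\eqref{eq:backward} gives
\[
\II_1=\begin{bmatrix}5&0\\7&4\end{bmatrix},\qquad
\CC_1=\begin{bmatrix}-1&-6\\4&-1\end{bmatrix},\qquad
\CC_1^*=\begin{bmatrix}0&-6\\4&0\end{bmatrix}.
\]
Conditions~\eqref{eq:conditions} hold, and~\eqref{eq:forward} yields $x(1)=[0\ 4]^\top$ and $x(2)=[5\ 8]^\top$, with makespan $8$.
The first job could be unloaded at time $2$; the factor $\CC_1^*$ keeps it inside until time $4$, so that the oven does not stand empty too long.

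\subsection{Comparison of the proofs}

The proof in~\cite{bakery} first converts \textbf{P1} into a question about the star of a block tridiagonal matrix $M_v$, by quoting the solvability and optimality theorem for $Ax\preceq x$.
It then obtains a $2\times2$ block-star formula from the literature.
One induction with this formula finds the top-left block of $M_v^*$, and a second, which relies on the first, finds the bottom-left block.
Feasibility is treated separately, by sorting the circuits of $\graph(M_v)$ into $K$ classes.

The proof below replaces these steps by a one-line induction and two lines of substitution, which settle feasibility and the makespan together.
It uses only \eqref{S1}--\eqref{S3}, and only for $n\times n$ matrices.
The use of \eqref{S2} to bound solutions and of \eqref{S1} to construct them is standard.
In~\cite[Theorem~5]{invariance}, for instance, it is applied to the whole block tridiagonal matrix of a non-switched system, after which the relevant block of the star still has to be calculated.
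Applying it job by job makes such a calculation unnecessary.

\section{Conclusions and future work}\label{se:conclusions}

The makespan formula of~\cite{bakery} carries its own certificate: its factors bound every consistent trajectory from below, and its partial products generate one that meets the bound.
The argument uses the existence of a last job, where the backward recursion starts.
It would be interesting to find an equally direct verification for the periodic schedules of~\cite{cycle}, which have no last job.

\section*{Appendix}

We prove Theorem~\ref{th:main} through a lower bound and a matching construction.

\begin{prop}\label{pr:lower}
If $x$ is any consistent trajectory, then~\eqref{eq:conditions} holds and $\MM x(1)\preceq x(K)$.
In particular, $x_n(K)-x_1(1)\geq\MM_{n1}$.
\end{prop}

\begin{proof}
By~\eqref{eq:C} and~\eqref{S2}, $C_k^*x(k)=x(k)$ for all $k$.
Multiplying~\eqref{eq:I} by $C_{k+1}^*$ and~\eqref{eq:P} by $C_k^*$ therefore gives $\II_kx(k)\preceq x(k+1)$ and $\PP_kx(k+1)\preceq x(k)$.

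We also have $\CC_k^*x(k)=x(k)$ for all $k$.
This is clear for $k=K$, and it passes from $k+1$ to $k$ by~\eqref{S2}, because
\[
\CC_kx(k)=\PP_k\CC_{k+1}^*\II_kx(k)\preceq\PP_k\CC_{k+1}^*x(k+1)=\PP_kx(k+1)\preceq x(k).
\]
A matrix that fixes a real vector has no entry $+\infty$, so~\eqref{S3} gives~\eqref{eq:conditions}.
Chaining the inequalities $\II_k\CC_k^*x(k)=\II_kx(k)\preceq x(k+1)$ gives $\MM x(1)\preceq x(K)$.
\end{proof}

\begin{prop}\label{pr:upper}
If~\eqref{eq:flow} and~\eqref{eq:conditions} hold, then the sequence $x$ defined by~\eqref{eq:forward} is a consistent trajectory with $x_n(K)-x_1(1)\leq\MM_{n1}$.
\end{prop}

\begin{proof}
Since $x(k)$ has leftmost factor $C_k^*$ and $z(k)$ has leftmost factor $\CC_k^*$, \eqref{S1} gives~\eqref{eq:C} and $\CC_kz(k)\preceq z(k)\preceq x(k)$.
As multiplying a vector by a star never decreases it,
\begin{align*}
I_kx(k)&=I_kC_k^*z(k)\preceq\II_kz(k)\preceq z(k+1)\preceq x(k+1),\\
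P_kx(k+1)&=P_kC_{k+1}^*z(k+1)\preceq\PP_kz(k+1)=\CC_kz(k)\preceq x(k).
\end{align*}
Thus $x$ satisfies~\eqref{eq:system}.
No entry of $x$ is $+\infty$, by~\eqref{eq:conditions} and~\eqref{S3}.
No entry is $-\infty$, because \eqref{eq:system}, \eqref{eq:flow}, and $x(1)\succeq e$ give $x_i(k)\geq x_1(1)\geq0$.
Finally, $x(K)=C_K^*\MM e=\MM e$, since $\MM$ has leftmost factor $C_K^*$.
Hence $x_n(K)-x_1(1)\leq x_n(K)=\MM_{n1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If \textbf{P1} has a solution, then~\eqref{eq:conditions} holds by Proposition~\ref{pr:lower}.
Conversely, under~\eqref{eq:conditions}, Proposition~\ref{pr:upper} provides a consistent trajectory of cost at most $\MM_{n1}$, and by Proposition~\ref{pr:lower} no consistent trajectory costs less than $\MM_{n1}$.
\end{proof}

\begin{rem}[Beyond flow shops]
Assumption~\eqref{eq:flow} served only to exclude entries $-\infty$.
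For arbitrary SLDIs, \eqref{eq:conditions} is still equivalent to the existence of a consistent trajectory, and the infimum of $x_i(K)-x_j(1)$ is then $\MM_{ij}$, attained whenever it is finite.
Proposition~\ref{pr:lower} gives necessity and the lower bound.
For the converse, assume~\eqref{eq:conditions} and replace $e$ in~\eqref{eq:forward} by any $u\in\Rmax^n$.
The same substitution gives a solution $x^u$ of~\eqref{eq:system} over $\Rmax$, with $x^u(1)\succeq u$ and $x^u(K)=\MM u$.

First take $u$ real, so that $x^u(1)$ is real.
By induction on the number of jobs, the constraints involving only jobs $2,\ldots,K$ have a real solution $y$ (for the single job $K$, take $C_K^*u$).
Subtract a large constant from all entries of $y$, so that $P_1y(2)\preceq x^u(1)$.
Then $w(1)=x^u(1)$ and $w(k)=x^u(k)\oplus y(k)$, for $k\geq2$, define a consistent trajectory.
Now let $u$ be the $j$th column of $E$.
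For every $L\in\R$, the trajectory $x=x^u\oplus(w-L)$ is consistent, with $x_j(1)\geq0$ and $x_i(K)=\max(\MM_{ij},w_i(K)-L)$.
Letting $L$ grow proves the claim.
\end{rem}

\end{document}
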